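# Streaming Fractional Set Cover with a Small or Locally Small Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indyk et al. (APPROX 2017) gave a $(1+\varepsilon)$-approximation for Fractional Set Cover with $n$ elements and $m$ sets that makes $p\le \mathrm{polylog}(n)$ passes and uses $\widetilde O(mn^{O(1/(p\varepsilon))}+n)$ space. We sharpen this trade-off in terms of an upper bound $k$ on the optimum. For $m\ge n$, we give a randomized algorithm with space $\widetilde O(mn^{O(k/(p^2\varepsilon))})$, which is better when $p\gg k$. We also show that $O(k/\varepsilon)$ passes, a number independent of $m$ and $n$, suffice with $\widetilde O(m+n)$ space. In this second bound, $k$ can be replaced by the largest cost of covering a constant-radius neighborhood of an element. Both algorithms work for set arrival and edge arrival streams. For $m\ge n$, $k\ge2$, small $\varepsilon$, and $n$ large enough in terms of $p$ and $\log m$, we prove that the resulting space exponent and the threshold of $\Theta(k/\varepsilon)$ passes are optimal up to constant factors. Here $\widetilde O$ hides factors polynomial in $p$ and $\log(mn)$.

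**Keywords and phrases** Streaming Algorithms, Fractional Set Cover, Iterative Reweighting, Pointer Chasing

## 1 Introduction

An instance of Set Cover is a universe $\mathcal U$ of $n$ elements together with a family $\mathcal F$ of $m$ subsets. A *fractional cover* gives each set a weight $x_S\ge0$ so that $\sum_{S\ni e}x_S\ge1$ for every element $e$. Fractional Set Cover asks for a fractional cover of minimum total weight, and we denote this weight by OPT.

A streaming algorithm reads the instance in a few passes and keeps much less than the whole input. In the *set arrival* model, the sets come one at a time. In the more general *edge arrival* model, the pairs $(e,S)$ with $e\in S$ come in arbitrary order.

Indyk, Mahabadi, Rubinfeld, Ullman, Vakilian and Yodpinyanee [14, Theorem 3.1] proved the following for both models. For $0<\varepsilon\le1/2$ and $2\le p\le\mathrm{polylog}(n)$, a $(1+\varepsilon)$-approximate fractional cover can be found with high probability in $p$ passes and $\widetilde O(mn^{O(1/(p\varepsilon))}+n)$ space. This bound becomes nontrivial only at $\Omega(1/\varepsilon)$ passes. It becomes near-linear only when the number of passes grows with $n$, even if two sets cover the universe. We show that both limitations disappear when the optimum is small.

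### 1.1 Our Results

Let $0<\varepsilon\le 1/2$, and let $k$ be a given upper bound on OPT. We write $\widetilde O$ to hide factors polynomial in $\log(mn)$ and the number of passes. In the range of $p$ treated in [14], these factors are polylogarithmic. Each algorithm below returns a $(1+\varepsilon)$-approximate fractional cover with high probability, in both arrival models.

- **A smaller exponent (Theorem 3.1).** For $m\ge n$, $p$ passes and $\widetilde O(mn^{O(k/(p^2\varepsilon))})$ space suffice.
- **Near-linear space (Theorem 2.4).** $O(k/\varepsilon)$ passes and $\widetilde O(m+n)$ space suffice. For set arrival with $m=\mathrm{poly}(n)$, the space drops to $\widetilde O(n)$.
- **A large but locally small optimum (Theorem 3.4).** Call two elements adjacent if they share a set. If every ball of radius 10 has a fractional cover of weight at most a given $\omega$, then $O(\omega/\varepsilon)$ passes and $\widetilde O(m+n)$ space suffice, whatever OPT is.

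For $m\ge n$ and $2\le p\le\mathrm{polylog}(n)$, these results and [14] together give space

$$
\widetilde O\big(mn^{O(\eta)}\big),\qquad \eta=\min\Big\{1,\ \frac1{p\varepsilon},\ \frac{k}{p^2\varepsilon}\Big\}, \tag{1}
$$

and space $\widetilde O(m)$ once $p\ge Ck/\varepsilon$ for an absolute constant $C$.

**Optimality (Theorem 4.1).** Let $m\ge n$, $k\ge2$, $\varepsilon\le c$ and $p\le ck/\varepsilon$, where $c$ is a small constant. We prove that $mn^{\Omega(\eta)}$ space is necessary whenever $n^\eta$ exceeds a fixed polynomial in $p\log m$. Thus the exponent falls as in (1) until $p$ reaches $\Theta(k/\varepsilon)$, and then it jumps to zero. For $p\le k$ and with no locality assumption, we do not improve the exponent of [14]. The lower bound shows that, under the stated conditions, only its constant can be improved.

### 1.2 Related work

**Set Cover Problem.** Har-Peled et al. [12] obtained $\widetilde O(mn^{O(1/p)}+n)$ space for the integral problem by element sampling. Chakrabarti and Wirth [8] determined the approximation ratios achievable in $\widetilde O(n)$ space. McGregor, Tench and Vu [19] gave space bounds parameterized by the optimum and the maximum frequency.

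The closest lower bound to ours is due to Assadi and Sundaresan [5]. They prove that an $\alpha$-approximation of the integral optimum needs $\widetilde\Omega((m/\alpha)(n/\alpha)^{1/p})$ space, for a range of $\alpha\ge p$. Their bound does not address the dependence on $\varepsilon$ or on $k$.

**Covering/Packing LPs.** Bhattacharya, Kiss and Saranurak [6] gave deterministic algorithms with $O(m+n)$ space and polylogarithmically many passes for constant $\varepsilon$. A matrix-vector product costs one pass, so oracle bounds are also relevant. Diakonikolas and Kornowski [10] solve covering LPs with $O(\varepsilon^{-1}\log^2(mn/\varepsilon))$ products. The game solver of Karmarkar, O'Carroll and Sidford [15] uses $(k/\varepsilon)^{2/3}$ products up to polylogarithmic factors. All of these counts grow with the size of the instance.

**Iterative reweighting.** Our sampler is Clarkson's [9], with the large multipliers of Assadi, Karpov and Zhang [4]. Assadi [3] used this scheme to approximate matchings in $O(\varepsilon^{-1}\log n)$ passes. These algorithms sample constraints and keep every variable. Restricting both players of a game appears in the double oracle method [20]. Samples of square-root size appear in the work of Hazan and Koren [13] on best-response oracles.

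### 1.3 Our Techniques

**The covering game.** The incidence matrix defines a zero-sum game of value $1/\mathrm{OPT}$. It is enough to solve this game with additive error $\varepsilon/(2k)$.

**Step 1.** We sample about $\sqrt n$ elements and $\sqrt m$ sets, and solve the game on their intersection, which fits in near-linear space. Elements and sets that violate the solution receive a large weight increase. Each of them can be violated only once, so the average of $T$ solutions has error $O(1/T)$.

**Step 2.** With more space, we also store some complete rows and columns, chosen by samplers that allow $r$ violations. The players may now leave the samples, at a quadratic penalty. If they stray by $\delta$, the resulting violations are proportional to $\delta$. Weighting that round by $1/\delta$ gives total error $O(r/T^2)$. This weighting resembles the large-step proximal methods of [21, 15]. Keeping the samples of Step 1 as well is what makes the error linear in $r$.

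**Extension.** If the optimum is only locally small, we cluster the instance and give every cluster its own samplers. One expensive auxiliary set per cluster limits the size of violations.

**Lower bound.** We cut a pointer chasing path into blocks and encode each block by an algebraic version of the construction in [5]. New *link sets* carry the pointer from one block to a fresh universe. As a result, the universe grows exponentially only in the block length.

## 2 Sampling Framework of the Streaming Algorithms

We assume that every element lies in some set. "W.h.p." means with probability $1-1/\mathrm{poly}(mn)$. Our algorithms run for $T$ rounds of two passes each, and throughout we put $\gamma=1/T^2$.

Stored games and covering LPs are solved to inverse-polynomial accuracy by multiplicative weights [2]. This takes polynomial time, and the extra space is near-linear in the number of rows and columns.

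### 2.1 Preliminaries of the reweighting method

Let $\mathbf A\in\{0,1\}^{\mathcal U\times\mathcal F}$ be the incidence matrix. For probability vectors $\mathbf x$ on $\mathcal F$ and $\mathbf y$ on $\mathcal U$, LP duality gives

$$\min_e(\mathbf{Ax})_e\le 1/\mathrm{OPT}\le\max_S(\mathbf A^\top\mathbf y)_S .$$

Let $\mathrm{gap}(\mathbf x,\mathbf y)\ge0$ be the rightmost quantity minus the leftmost.

▶ **Observation 2.1.** *If $\mathrm{OPT}\le k$ and $\mathrm{gap}(\mathbf x,\mathbf y)\le\varepsilon/(2k)$, then $\mathbf x/\min_e(\mathbf{Ax})_e$ is a fractional cover of weight at most $\mathrm{OPT}/(1-\varepsilon/2)\le(1+\varepsilon)\mathrm{OPT}$.*

▶ **Definition 2.2** ($d$-sampler)**.** Fix an integer $d\ge1$ and a matrix $\mathbf M\in[0,1]^{I\times J}$ with $|I|,|J|\le m+n$. Put $K=\lceil(3|I|)^{1/(d+1)}\rceil$. An index $i\in I$ that has been *marked* $j$ times has weight $K^j$. Each of the $T$ rounds proceeds as follows.

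1. The sampler draws a multiset $R$ of $\Theta(KT^9\log^2(mnT))$ indices, independently and proportionally to their weights.
2. The caller chooses a vector $\mathbf z\ge\mathbf0$ with $\|\mathbf z\|_1\le5T^2$, which may depend on $R$.
3. The caller may mark any indices $i$ with $(\mathbf{Mz})_i<\min_{i'\in R}(\mathbf{Mz})_{i'}-\gamma$.

This is the version used for elements. In the version used for sets, the condition in step 3 is $(\mathbf{Mz})_i>\max_{i'\in R}(\mathbf{Mz})_{i'}+\gamma$. Unless stated otherwise, $\mathbf M=\mathbf A$ for elements and $\mathbf M=\mathbf A^\top$ for sets.

The sample size is $\widetilde O(|I|^{1/(d+1)})$. The next lemma is proved in Section A.1.

▶ **Lemma 2.3.** *W.h.p., no index of a $d$-sampler is marked more than $d$ times.*

### 2.2 First Attempt: One Sampler on Each Side

> **sampleBothSides**$(T,d)$:
>
> Keep a $d$-sampler for elements and one for sets. In round $t=1,\dots,T$:
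>
> 1. Draw samples $\mathcal R\subseteq\mathcal U$ and $\mathcal C\subseteq\mathcal F$. In one pass, store $\mathbf A[\mathcal R,\mathcal C]$.
> 2. Find strategies $\mathbf x^t,\mathbf y^t$ with gap at most $\gamma$ in the stored game.
> 3. In one pass, compute $\mathbf{Ax}^t$ and $\mathbf A^\top\mathbf y^t$. Mark everything that Definition 2.2 allows.
>
> Return the averages $\bar{\mathbf x},\bar{\mathbf y}$.

▶ **Theorem 2.4.** *Let $k\ge\mathrm{OPT}$ and $0<\varepsilon\le1/2$ be given. In both arrival models, a $(1+\varepsilon)$-approximate fractional cover can be found w.h.p. in $O(k/\varepsilon)$ passes and $\widetilde O(m+n)$ space. For set arrival and any integer $d\ge1$, one can also use $O(dk/\varepsilon)$ passes and $\widetilde O(n+m^{1/d})$ space.*

**Proof.** Fix $e$ and $S$. The difference $(\mathbf A^\top\mathbf y^t)_S-(\mathbf{Ax}^t)_e$ is always at most 1. It is at most $3\gamma$ if neither $e$ nor $S$ is marked in round $t$. By Lemma 2.3,

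$$\mathrm{gap}(\bar{\mathbf x},\bar{\mathbf y})\le3\gamma+2d/T\le5d/T .$$

Take $T=\lceil10dk/\varepsilon\rceil$ and apply Observation 2.1. The vector $\mathbf A\bar{\mathbf x}$ is known by linearity. The stored matrix has $\widetilde O((mn)^{1/(d+1)})$ entries, so $d=1$ gives the first claim.

For set arrival, we keep no counter per set. Instead we keep all earlier vectors $\mathbf y^t$ and their marking thresholds, and recompute the weight of a set when it arrives. We draw $\mathcal R$ before the pass. We draw $\mathcal C$ during the pass by independent weighted reservoir samplers, each of which retains the intersection of its current set with $\mathcal R$. The vectors $\mathbf x^t$ are stored sparsely. The claim follows from $(mn)^{1/(d+1)}\le\max\{n,m^{1/d}\}$. ◀

## 3 Penalized Games and their Application to Pass Reduction

In the proof above, a single mark can cost a full unit of error. We now reduce this cost and prove the following.

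▶ **Theorem 3.1.** *Let $k\ge\mathrm{OPT}$, $0<\varepsilon\le1/2$ and $p\ge2$ be given. In both arrival models, a $(1+\varepsilon)$-approximate fractional cover can be found w.h.p. in $p$ passes and space*

$$\widetilde O\big((m+n)\cdot\min(m,n)^{O(k/(p^2\varepsilon))}\big).$$

### 3.1 The Penalized Game

Fix an integer $r$ with $1\le r\le T^2$. On each side we run a *fine* $r$-sampler and a *coarse* 1-sampler. In a given round, let $\mathcal R_1,\mathcal C_1$ be the fine samples of elements and sets. Let $\mathcal R_2\supseteq\mathcal R_1$ and $\mathcal C_2\supseteq\mathcal C_1$ be their unions with the coarse samples.

We store the entire rows in $\mathcal R_1$, the entire columns in $\mathcal C_1$, and $\mathbf A[\mathcal R_2,\mathcal C_2]$. Since $r\geq 1$ and $\sqrt{mn}\le m+n$, this takes space

$$\widetilde O\big(mn^{1/(r+1)}+nm^{1/(r+1)}\big). \tag{2}$$

Let $\mathbf B$ equal $\mathbf A$ on the stored entries and zero elsewhere. For a probability vector $\mathbf x$ on all of $\mathcal F$, define

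$$a(\mathbf x)=\sum_{S\notin\mathcal C_1}x_S,\qquad b(\mathbf x)=\sum_{S\notin\mathcal C_2}x_S,\qquad P(\mathbf x)=\frac{a(\mathbf x)^2}{2r}+\frac{r\,b(\mathbf x)^2}{2}.$$

Define $a(\mathbf y),b(\mathbf y),P(\mathbf y)$ in the same way from $\mathcal R_1,\mathcal R_2$. In the penalized game, $\mathbf x$ maximizes and $\mathbf y$ minimizes

$$\Phi(\mathbf x,\mathbf y)=\mathbf y^\top\mathbf{Bx}-P(\mathbf x)+P(\mathbf y).$$

We need only its approximate optimality conditions, which are proved in Section A.2. Square brackets around a condition denote its indicator.

▶ **Lemma 3.2.** *From $\mathbf B$, in polynomial time and $\widetilde O(m+n)$ extra space, one can compute probability vectors $\mathbf x,\mathbf y$ such that for all $S$ and $e$,*

$$(\mathbf B^\top\mathbf y)_S\le u+\gamma+\tfrac{a(\mathbf x)}r[S\notin\mathcal C_1]+r\,b(\mathbf x)[S\notin\mathcal C_2], \tag{3}$$

$$(\mathbf{Bx})_e\ge l-\gamma-\tfrac{a(\mathbf y)}r[e\notin\mathcal R_1]-r\,b(\mathbf y)[e\notin\mathcal R_2], \tag{4}$$

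*where $u=\mathbf y^\top\mathbf{Bx}-2P(\mathbf x)$ and $l=\mathbf y^\top\mathbf{Bx}+2P(\mathbf y)$.*

> **penalizedSampling**$(T,r)$:
>
> In round $t=1,\dots,T$:
>
> 1. Draw the four samples. In one pass, store $\mathbf B$.
> 2. Compute $\mathbf x^t,\mathbf y^t$ by Lemma 3.2. Put $\delta_t=\max\{a(\mathbf x^t)/r,\ a(\mathbf y^t)/r,\ b(\mathbf x^t),\ b(\mathbf y^t),\ 1/T\}$.
> 3. In one pass, compute $\mathbf{Ax}^t$ and $\mathbf A^\top\mathbf y^t$.
> 4. For $j=1$ (fine) and $j=2$ (coarse), mark $S$ if $(\mathbf A^\top\mathbf y^t)_S>\max_{S'\in\mathcal C_j}(\mathbf A^\top\mathbf y^t)_{S'}+\gamma$, and mark $e$ if $(\mathbf{Ax}^t)_e<\min_{e'\in\mathcal R_j}(\mathbf{Ax}^t)_{e'}-\gamma$.
>
> Return the averages $\bar{\mathbf x},\bar{\mathbf y}$ in which round $t$ has weight proportional to $1/\delta_t$.

All these marks are allowed by Definition 2.2, because $\mathcal R_j$ and $\mathcal C_j$ contain the corresponding samples. For an element or set $i$, put

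$$\chi_i^t=[i\text{ gets a fine mark in round }t]+r\,[i\text{ gets a coarse mark in round }t].$$

By Lemma 2.3, w.h.p. every $i$ satisfies

$$\textstyle\sum_t\chi_i^t\le2r. \tag{5}$$

### 3.2 The Error of One Round

▶ **Lemma 3.3.** *For every round $t$, set $S$ and element $e$,*

$$(\mathbf A^\top\mathbf y^t)_S-(\mathbf{Ax}^t)_e\le5r\gamma-r\delta_t^2+2\delta_t(\chi^t_S+\chi^t_e).$$

**Proof.** We drop the index $t$. A column in $\mathcal C_1$ has no missing entry. A column in $\mathcal C_2$ can miss only rows outside $\mathcal R_2$, whose $\mathbf y$-mass is $b(\mathbf y)\le\delta$. Any other column can miss only rows outside $\mathcal R_1$, whose mass is $a(\mathbf y)\le r\delta$. With (3), this gives

$$(\mathbf A^\top\mathbf y)_S\le u+\gamma+2\delta[S\notin\mathcal C_1]+2r\delta[S\notin\mathcal C_2]. \tag{6}$$

If $S$ has no fine mark, its value exceeds the maximum over $\mathcal C_1$ by at most $\gamma$, so it is at most $u+2\gamma$. If $S$ has only a fine mark, comparison with $\mathcal C_2$ gives the bound $u+2\gamma+2\delta$. If it has both marks, we use (6) directly. In every case,

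$$(\mathbf A^\top\mathbf y)_S\le u+2\gamma+2\delta\chi_S .$$

Since $\mathbf A\ge\mathbf B$, the same three cases applied to (4) give $(\mathbf{Ax})_e\ge l-2\gamma-\delta\chi_e$.

Finally, $l-u=2P(\mathbf x)+2P(\mathbf y)\ge r\delta^2-r\gamma$. Indeed, the right side is zero if $\delta=1/T$. Otherwise one of the four terms of $2P(\mathbf x)+2P(\mathbf y)$ equals $r\delta^2$. Subtracting the two bounds and using $r+4\le5r$ proves the lemma. ◀

### 3.3 Final Step: Averaging the Rounds

**Proof of Theorem 3.1.** Let $H=\sum_t1/\delta_t$ and $\Sigma=\sum_t\delta_t$. Since $\delta_t\ge1/T$, we have $\gamma H\le1$. Divide the inequality of Lemma 3.3 by $\delta_t$, sum over $t$, and apply (5). Maximizing over $S$ and $e$ gives

$$H\cdot\mathrm{gap}(\bar{\mathbf x},\bar{\mathbf y})\le5r\gamma H-r\Sigma+8r\le r(13-\Sigma).$$

The gap is nonnegative, so $\Sigma\le13$. By Cauchy–Schwarz, $H\Sigma\ge T^2$. Therefore

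$$\mathrm{gap}(\bar{\mathbf x},\bar{\mathbf y})\le\frac{r\,\Sigma(13-\Sigma)}{T^2}\le\frac{43r}{T^2}.$$

Take $T=\lfloor p/2\rfloor\ge p/3$ and $r=\lfloor p^2\varepsilon/(800k)\rfloor$. If $r=0$, the claimed bound allows us to store the input. Otherwise the gap is at most $387r/p^2\le\varepsilon/(2k)$, and Observation 2.1 applies. The space (2) is $\widetilde O((m+n)\min(m,n)^{1/(r+1)})$, and $1/(r+1)\le800k/(p^2\varepsilon)$. ◀

### 3.4 Extension to instances with a locally small optimum

Let $G$ be the graph on $\mathcal U$ that joins two elements when they share a set. Let $N_j(e)$ be the ball of radius $j$ around $e$ in $G$. For an integer $\omega$, call the instance *$\omega$-local* if every $N_{10}(e)$ has a fractional cover of weight at most $\omega$.

Every instance is $\lceil\mathrm{OPT}\rceil$-local, and disjoint unions preserve $\omega$. For another example, take points in a metric of bounded doubling dimension and a family of unit balls that includes the ball around each point. Then $\omega=O(1)$, while OPT is unbounded.

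▶ **Theorem 3.4.** *Let $\omega$ and $0<\varepsilon\le1/2$ be given. In both arrival models, a $(1+\varepsilon)$-approximate fractional cover of an $\omega$-local instance can be found w.h.p. in $O(\omega/\varepsilon)$ passes and $\widetilde O(m+n)$ space.*

Weak duality gives the following fact.

▶ **Observation 3.5.** *If $Y\subseteq N_{10}(e)$ and every set contains at most $\theta$ elements of $Y$, then $|Y|\le\theta\omega$. In particular, an independent set of $G$ has at most $\omega$ elements in $N_{10}(e)$.*

We first cluster the elements. The proof of the next lemma is in Section A.3.

▶ **Lemma 3.6.** *On an $\omega$-local instance, $O(1)$ passes and $(m+n)\,\mathrm{poly}(\omega,\log(mn))$ space suffice w.h.p. to find an independent set $I$ of $G$ and to assign each element to a center $i\in I$ within distance 4.*

**Proof of Theorem 3.4.** Let $Q_i$ be the set of elements assigned to $i$. Assign each nonempty set to the center of one of its elements. Let $\mathcal F_i$ be the group of sets assigned to $i$, and let $U_i\subseteq N_5(i)$ be their union.

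By Observation 3.5, each element lies in at most $\omega$ of the $U_i$, so two more passes compute and store them all. If $Q_j$ meets $U_i$, then $i$ and $j$ are within distance 9. Hence each $Q_j$ meets at most $\omega$ of the $U_i$, and each $U_i$ meets at most $\omega$ of the $Q_j$.

*The rounds.* Let $W=4\omega$ and $T=\lceil C\omega/\varepsilon\rceil$ for a large constant $C$. Give every $Q_j$ and every nonempty $\mathcal F_i$ its own 1-sampler. In each round, let $\mathcal R$ and $\mathcal C$ be the unions of the samples, and store the nonzero entries of $\mathbf A[\mathcal R,\mathcal C]$. Their number is at most

$$\sum_{i,j:\,Q_j\cap U_i\ne\emptyset}\widetilde O\Big(\sqrt{|Q_j||\mathcal F_i|}\Big)=\widetilde O(\omega(m+n)).$$

Consider the following LP, in which $\mathbf x$ is supported on $\mathcal C$:

$$\min\ \|\mathbf x\|_1+W\sum_iw_i\quad\text{s.t.}\quad(\mathbf{Ax})_e+\sum_{i:\,e\in U_i}w_i\ge1\ \ (e\in\mathcal R),\qquad\mathbf x,\mathbf w\ge\mathbf0. \tag{7}$$

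Write $y(V)=\sum_{e\in V}y_e$. The dual maximizes $\|\mathbf y\|_1$ over $\mathbf y\ge\mathbf0$ supported on $\mathcal R$, subject to $y(S)\le1$ for $S\in\mathcal C$ and $y(U_i)\le W$ for all $i$.

Compute feasible primal and dual solutions whose values differ by at most $\gamma$. In one more pass, mark every set with $y(S)>1+\gamma$. Also mark every element of $\mathcal U$ whose left side in (7) is below $1-\gamma$.

*Each index is marked at most once.* We check the norm bound in Definition 2.2. The sampler of $\mathcal F_i$ depends only on $\mathbf y$ restricted to $U_i$, which has norm at most $W$.

The sampler of $Q_j$ uses the incidence matrix extended by the columns $U_i$, and it depends only on the variables of at most $\omega$ groups. Each group has cost $\sum_{S\in\mathcal F_i}x_S+Ww_i\le W+\gamma$. Otherwise, replacing its variables by $w_i=1$ would keep feasibility and save more than $\gamma$. So the relevant norm is at most $\omega(W+1)\le5T^2$. Lemma 2.3 and a union bound now apply to all the samplers.

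*Cost.* Let $\bar{\mathbf x},\bar{\mathbf y}$ be the plain averages. Every set is contained in some $U_i$, so $y(S)\le W$ in every round. Hence $\bar y(S)\le1+\gamma+W/T$ for all $S\in\mathcal F$. By weak duality,

$$\|\bar{\mathbf x}\|_1\le\|\bar{\mathbf y}\|_1+\gamma\le(1+2\gamma+W/T)\,\mathrm{OPT}.$$

*Coverage.* Call $U_i$ *heavy* in a round if $y(U_i)\ge3\omega$. The duality gap is at least $\sum_iw_i(W-y(U_i))$. So the sets $U_i$ that are not heavy have total $w$-weight at most $\gamma$.

Fix an element $e$ and a fractional cover $\mathbf x^*$ of $N_{10}(e)$ of weight at most $\omega$. If $e$ lies in a heavy $U_i$, then $U_i\subseteq N_{10}(e)$, and so

$$3\omega\le y(U_i)\le\sum_Sx^*_S\,y(S)\le2\omega+4\omega\sum_{S\text{ marked in this round}}x^*_S .$$

Such a round marks sets of $\mathbf x^*$-weight at least $1/4$. No set is marked twice, so there are at most $4\omega$ such rounds. In every other round in which $e$ is unmarked, $(\mathbf{Ax})_e\ge1-2\gamma$. Thus

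$$(\mathbf A\bar{\mathbf x})_e\ge(1-2\gamma)\big(1-(4\omega+1)/T\big).$$

Dividing $\bar{\mathbf x}$ by the right side gives a fractional cover of weight $(1+O(\omega/T))\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. It uses no auxiliary set. ◀

## 4 Pointer Chasing and its Application to Lower Bounds

An algorithm *estimates* OPT if it returns a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ with probability at least $2/3$.

▶ **Theorem 4.1.** *There are constants $c,C>0$ such that the following hold for $m\ge n\ge 2$ and $0<\varepsilon\le c$, even for set arrival.*

*(a) Let $k\ge2$ be an integer, let $1\le p\le ck/\varepsilon$, and define $\eta$ by (1). If $n^\eta\ge(2p\log_2 m)^C$, then estimating OPT in $p$ passes on instances with $\mathrm{OPT}\le k$ requires $mn^{\Omega(\eta)}$ bits.*

*(b) Let $\omega\ge42$ and $p\le c\omega/\varepsilon$. If $n^{1/\omega}\ge(\omega\varepsilon^{-1}\log_2 m)^C$, then estimating OPT in $p$ passes on $\omega$-local instances requires $mn^{\Omega(1/\omega)}$ bits.*

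In $T$-step pointer chasing, Alice and Bob hold functions $f_A,f_B:[N]\to[N]$, respectively. Put $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$. Let $z_0=1$ and $z_j=f_j(z_{j-1})$. The goal is to find the parity of $z_T$.

▶ **Theorem 4.2** (Mao, Yang and Zhang [18, Corollary 1.3])**.** *Every randomized $(T-1)$-round protocol for this problem in which Alice speaks first and the error is at most $1/3$ communicates $\Omega(N/T+T)$ bits.*

### 4.1 The Set System

Let $T=L\rho$, where $L$ is the number of blocks and $\rho$ is their length. Let $D=\lceil\log_2m\rceil$, and let $q\ge8TD$ be a power of two. Fix $E\subseteq\mathbb F_q$ with $|E|=8L$.

Let $\mathcal G$ be a family of $M$ polynomials over $\mathbb F_q$ of degree less than $D$ that is closed under adding constants. Identify $[N]$ with $\mathcal G\times\mathbb F_q$, so that $N=Mq$, and write $z_j=(g_j,a_j)$. Define the following subsets of $\mathbb F_q^3$:

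$$\Gamma(g,a)=\{(a,t,g(t)):t\in\mathbb F_q\},\qquad\Pi(g,b)=\{(a,t,g(t)+ab):a,t\in\mathbb F_q\}.$$

**Elements.** Each block $\ell\in[L]$ consists of $\rho$ *slices*. Each slice has one element for every tuple $(\tau_0,\dots,\tau_\rho)\in(\mathbb F_q^3)^{\rho+1}$. In block 1, we keep only the tuples with $\tau_0\in\Gamma(z_0)$. There are also $T$ further elements $\nu_1,\dots,\nu_T$.

**Sets.** There are three kinds.

- For $j=(\ell-1)\rho+i$ with $\ell\in[L]$ and $i\in[\rho]$, and for $g\in\mathcal G$, the *step set* $S_{j,g}$ contains $\nu_j$. It also contains every element of block $\ell$ that has $\tau_{i-1}=(a,t,g(t))$ for some $a,t$ and has $\tau_i\notin\Gamma(f_j(g,a))$. The condition on $\tau_i$ is waived if $j=T$ and $f_T(g,a)$ is odd.
- For $\ell<L$, $\sigma\in[\rho]$, $g\in\mathcal G$ and $b\in E$, the *link set* $\Lambda_{\ell,\sigma,g,b}$ contains the elements in slice $\sigma$ of block $\ell$ with $\tau_\rho\in\Pi(g,b)$. It also contains those in slice $\sigma$ of block $\ell+1$ with $\tau_0\notin\Pi(g,b)$.
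- Every slice is itself a set.

Only the step sets depend on the input, and each of them is known to one player.

▶ **Lemma 4.3.** *Let $v_1=\frac1{2T}(1+\frac3{8L})$ and $v_0=\frac1{2T}(1+\frac1{8L})$. If $z_T$ is odd, then $1/\mathrm{OPT}\ge v_1$. If $z_T$ is even, then $1/\mathrm{OPT}\le v_0$.*

**Proof.** In block $\ell$, call $\tau_i$ *correct* if it lies in $\Gamma(z_{(\ell-1)\rho+i})$.

*Odd case.* Give weight 1 to every $S_{j,g_{j-1}}$. For each $\ell<L$, write $(g,a)=z_{\ell\rho}$ and give weight $1/|E|$ to $\Lambda_{\ell,\sigma,g-ab,b}$ for all $\sigma\in[\rho]$ and $b\in E$. The total weight is $2T-\rho$, and every $\nu_j$ is covered. An element of block $\ell$ falls into one of three cases.

1. *Its $\tau_0=(a',t,h)$ is incorrect.* Then $\ell>1$. Write $(g,a)=z_{(\ell-1)\rho}$. The chosen link with parameter $b$ from the previous block into this slice misses the element only if $h=g(t)+(a'-a)b$. This equation has no solution $b$ if $a'=a$, and at most one otherwise. So the coverage is at least $1-1/(8L)$.
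2. *Its first incorrect coordinate is $\tau_i$ with $i\ge1$.* Then it lies in the chosen step set for $j=(\ell-1)\rho+i$.
3. *All its coordinates are correct.* If $\ell=L$, the waiver puts it in $S_{T,g_{T-1}}$. If $\ell<L$, it lies in all the chosen links from its slice to the next block, because $\Gamma(g,a)\subseteq\Pi(g-ab,b)$.

Hence

$$\frac1{\mathrm{OPT}}\ge\frac{1-1/(8L)}{2T\,(1-1/(2L))}\ge v_1 .$$

*Even case.* We build a dual solution. Put weight 1 on each $\nu_j$. In each slice, spread weight 1 uniformly over the elements whose coordinates are all correct. The total weight is $2T$.

A slice set has load 1. So does $S_{j,g_{j-1}}$, whose only weighted element is $\nu_j$. If $g\ne g_{j-1}$, the two polynomials agree on fewer than $D$ points. So $S_{j,g}$ has load at most $1+\rho D/q\le1+1/(8L)$.

For a link set, both $\tau_\rho$ in block $\ell$ and $\tau_0$ in block $\ell+1$ are uniform on $\Gamma(z_{\ell\rho})$. The link tests complementary events on them, so its load is exactly 1. Weak duality gives $\mathrm{OPT}\ge1/v_0$. ◀

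### 4.2 Final Step: Reducing the Optimum

▶ **Lemma 4.4.** *Let a set system have $1/\mathrm{OPT}=v$, and let $\kappa\ge1$ be an integer. On $\mathcal U\times[\kappa]$, form the sets $\{(e,i'):e\in S\text{ or }i'=i\}$ for $S\in\mathcal F$ and $i\in[\kappa]$. The new system has $1/\mathrm{OPT}=1/\kappa+(1-1/\kappa)v$. In particular, its optimum is at most $\kappa$.*

**Proof.** Take optimal strategies of the original game, and pair each with the uniform distribution on $[\kappa]$. Every coordinate $\lambda$ of $\mathbf{Ax}$ or $\mathbf A^\top\mathbf y$ becomes $1/\kappa+(1-1/\kappa)\lambda$. The two strategies therefore certify the stated value. ◀

**Proof of Theorem 4.1.** For (a), put

$$\rho=\min\{4p,\lceil2^{12}/\eta\rceil\},\qquad L=\lceil4p/\rho\rceil,\qquad\kappa=\min\{k,T\}.$$

Then $4p\le T\le8p$ and $\kappa\ge2$. Apply Lemma 4.4 to the system of Section 4.1, so that the optimum is at most $k$. We have $v_1-v_0=1/(8LT)$ and $v_0\le1/\kappa$. The bounds on the optimum for the two parities therefore differ by a factor of at least

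$$1+\frac{\kappa}{32LT}=1+\frac1{32}\min\Big\{\frac1L,\ \frac k{LT}\Big\}.$$

This factor exceeds $1+\varepsilon$. If $\rho=4p$, then $L=1$ and $T=4p$, and any $c<1/128$ suffices. Otherwise $L\le8p/\rho\le p\eta/2^9$, which gives $1/L\ge2^9\varepsilon$ and $k/(LT)\ge2^6\varepsilon$. So an estimate reveals the parity of $z_T$.

Let $q$ be the largest power of two with $q\le n^{1/(8\rho)}$. Since $\rho=O(1/\eta)$, a large enough $C$ makes $q$ exceed any prescribed power of $2p\log_2m$. In particular, $q\ge8TD$. The final instance has at most $2T^2q^{3\rho+3}\le q^{8\rho}\le n$ elements and at most $10T^3M$ sets.

Let $M$ be the largest multiple of $q$ with $10T^3M\le m$. Since $m\ge q^8$, we have $M\ge m/(20T^3)$. The family $\mathcal G$ exists because $q^D\ge m$. Duplicate elements and sets to reach exactly $n$ and $m$.

Alice streams the sets that she can construct, and Bob streams the rest. A $p$-pass algorithm with $s$ bits gives a protocol with $2p\le T-1$ rounds and $O(ps)$ communication. By Theorem 4.2,

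$$s=\Omega\Big(\frac{Mq}{pT}\Big)=\Omega\Big(\frac{mq}{T^5}\Big).$$

For large $C$, this is at least $m\sqrt q=mn^{\Omega(1/\rho)}$, which proves (a).

For (b), take $\rho=\lfloor\omega/42\rfloor$ and $L=\lfloor1/(5\varepsilon)\rfloor$, and omit Lemma 4.4. Count $\nu_j$ as part of the block containing step $j$. Every set meets at most two consecutive blocks, so a ball of radius 10 meets at most 21 blocks. Each block is covered by $\rho$ slices and $\rho$ step sets. Hence the instance is $\omega$-local.

Moreover, $v_1/v_0\ge1+2/(9L)>1+\varepsilon$, and $T=\Theta(\omega/\varepsilon)$ is at least $4p$ for small $c$. The same choice of $q$ and $M$ gives $s\ge mn^{\Omega(1/\rho)}=mn^{\Omega(1/\omega)}$. ◀

## A Omitted Proofs

### A.1 Proof of Lemma 2.3

We take a union bound over sparse vectors [1, 17], much as [14] does with $\delta$-integral solutions. Let $h=\Theta(T^8\log(mnT))$. Let $\mathcal N$ consist of the vectors obtained by summing $h$ vectors, each a standard basis vector or zero, and scaling by $5T^2/h$.

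For an admissible $\mathbf z$, draw the summands independently with mean $\mathbf z/(5T^2)$. Hoeffding's inequality shows that some $\hat{\mathbf z}\in\mathcal N$ satisfies $\|\mathbf M(\mathbf z-\hat{\mathbf z})\|_\infty\le\gamma/2$.

There are at most $(|I|+1)(|J|+1)^h$ sets of the form $\{i:(\mathbf M\hat{\mathbf z})_i<\theta\}$ with $\hat{\mathbf z}\in\mathcal N$ and $\theta\in\mathbb R$. Condition on the earlier rounds. A fixed set holding more than a $1/(KT)$ fraction of the weight is missed by $R$ with probability at most $\exp(-|R|/(KT))$. By the choice of $|R|$, w.h.p. every such set is hit, in every round.

Let $\mu=\min_{i\in R}(\mathbf{Mz})_i$. The set $\{i:(\mathbf M\hat{\mathbf z})_i<\mu-\gamma/2\}$ contains all marked indices and no sampled index. So the marked indices hold at most a $1/(KT)$ fraction of the weight, and the total weight grows by a factor of at most $1+1/T$ per round.

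The total weight therefore stays below $3|I|\le K^{d+1}$, which rules out $d+1$ marks on one index. The version for sets is symmetric. ◀

### A.2 Proof of Lemma 3.2

The function $\Phi$ is concave in $\mathbf x$ and convex in $\mathbf y$. Its partial derivatives are at most $r+2$ in absolute value. Let $\xi=\gamma^2/(4r)$. Run multiplicative weights on the gradients for both players, and average the iterates. By the regret bound [2], after $O(r^2\xi^{-2}\log(mn))$ iterations neither player can gain more than $\xi$ by deviating.

Let $g_S=\partial\Phi/\partial x_S-\langle\nabla_{\mathbf x}\Phi,\mathbf x\rangle$. Since $P$ is a quadratic form, $\langle\nabla_{\mathbf x}\Phi,\mathbf x\rangle=u$. So (3) says exactly that $g_S\le\gamma$.

Moving $\mathbf x$ a fraction $\theta$ of the way to the vertex $S$ increases $\Phi$ by at least

$$\theta g_S-\tfrac12\theta^2(r+1/r)\ge\theta g_S-r\theta^2 .$$

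Taking $\theta=\gamma/(2r)$ gives $g_S\le\xi/\theta+r\theta=\gamma$. The proof of (4) is symmetric. ◀

### A.3 Proof of Lemma 3.6

Ruling sets can be found in $O(1)$ passes when the edges of the graph are streamed [7], but here $G$ is only implicit. We use random thinning, in the spirit of [11], followed by filtering [16]. Let $\lambda$ be a large constant multiple of $\log(mn)$. In this proof, $\widetilde O$ hides $\mathrm{poly}(\omega,\lambda)$.

**Thinning.** Given $Y\subseteq\mathcal U$, order it at random. Each $e\in Y$ chooses the first element of $Y\cap N_1(e)$. Let $Y'$ be the set of chosen elements. This takes two passes: one finds the first element of $Y$ in each set, and the other takes the minimum for each element. We claim that w.h.p., for every $u$,

$$|Y'\cap N_2(u)|=\widetilde O(\sqrt b),\qquad\text{where } b=|Y\cap N_2(u)|.$$

Assume $b\ge1$, and generate the order by independent uniform labels in $[0,1]$. Only elements $e\in Y\cap N_3(u)$ can choose inside $N_2(u)$.

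Consider those with $|Y\cap N_1(e)|\le\sqrt b$. Every set contains at most $\sqrt b$ of them, so by Observation 3.5 there are at most $\omega\sqrt b$ of them. W.h.p., every other $e$ chooses an element with label at most $\lambda/\sqrt b$. By the Chernoff bound, $Y\cap N_2(u)$ has $O(\lambda\sqrt b)$ such elements. This proves the claim.

Thin twice, starting from $\mathcal U$, and call the result $X$. Every element has a known representative in $X$ within distance 2, and

$$|X\cap N_2(u)|=\widetilde O(|N_2(u)|^{1/4})\quad\text{for all }u. \tag{8}$$

**Filtering.** In one pass, compute all the sizes $|S\cap X|$. Select each set that meets $X$ independently with probability $\min\{1,\lambda/|S\cap X|\}$. In the next pass, store $S\cap X$ for the selected sets. The expected total size is at most $\lambda m$, and each set contributes at most $n$. So the size is $\widetilde O(m+n)$ w.h.p.

Let $X'$ be a maximal subset of $X$ with no two elements in a common selected set. W.h.p., every pair $u,u'\in X$ that lies in no selected set satisfies $\sum_{S\ni u,u'}1/|S\cap X|\le1$. Such a pair lies in at most $|X\cap N_1(u)|$ sets.

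Fix any maximal independent set $J$ of $G$, for the analysis only. Every $u$ lies in some $N_1(j)$ with $j\in J$, and then $N_1(u)\subseteq N_2(j)$. Therefore

$$\sum_{S:\,|S\cap X'|\ge2}|S\cap X'|\le\sum_{u\in X}|X\cap N_1(u)|^2\le\sum_{j\in J}|X\cap N_2(j)|^3=\widetilde O\Big(\sum_{j\in J}|N_2(j)|\Big)=\widetilde O(n).$$

The last two steps use (8) and Observation 3.5.

Two more passes identify the sets with $|S\cap X'|\ge2$ and store their intersections with $X'$. These determine $G[X']$. Let $I$ be a maximal independent set of $G[X']$.

Every element of $X$ lies in $X'$ or has a known neighbor in it. Every element of $X'$ lies in $I$ or has a known neighbor in it. Composing these assignments sends every element to a center within distance 4. ◀
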